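\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{infthm}[lem]{Informal Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Aobl}{\cA_{\sf obl}}
\newcommand{\Asel}{\cA_{\sf select}}

\begin{document}
\title{The Price of Adaptivity for Private Counting Queries\\ of Bounded VC Dimension}
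\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study differentially private algorithms that report, for each of $m$ feature vectors arriving one at a time, the fraction of an ensemble of classifiers that votes for the label $1$. This is the problem of answering online counting queries. We ask whether bounded VC dimension alone allows a dataset of size $\mathrm{polylog}(m)$, with no assumption on the size of the data universe or on agreement within the ensemble.

If the query sequence is fixed in advance, though unknown to the algorithm, the answer is yes for every class of finite VC dimension. If the queries are chosen adaptively, the answer is no. We construct a class of VC dimension at most $4$ for which $O(\log^2 m)$ records suffice in the first model and $\tilde\Omega(m^{1/9})$ records are necessary in the second. The lower bound holds even if the algorithm only has to be correct when the vote is \emph{unanimous}. This is an exponential separation between online and adaptive statistical queries, and it answers a question of Bun, Steinke and Ullman (SODA 2017). We also show that $\tilde O(m^{1/4})$ records suffice for adaptive queries from any class of finite VC dimension, whereas every other class needs $\tilde\Omega(\sqrt m)$.
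\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that classifiers $h_1,\ldots,h_n$ have been trained on disjoint parts of a sensitive dataset. Feature vectors $x_1,\ldots,x_m$ arrive one at a time, and for each we want to publish the \emph{soft label} $\frac1n\sum_i h_i(x_t)$ up to a small error. If the published values are differentially private with respect to replacing one classifier, then the training data is protected, whatever learning algorithm was used. The cost of this approach is the number $n$ of classifiers.

Adding independent noise to the answers requires $n\approx\sqrt m$. Bassily, Thakkar and Thakurta \cite{BTT18} showed that $n\approx\sqrt T\,\mathrm{polylog}(m)$ suffices to release all the clear majorities, provided that at most $T$ of the votes are close. Their guarantees for learning depend on the hypothesis class only through its VC dimension. However, $T$ is controlled by whoever asks the queries, and it can be as large as $m$. Does bounded VC dimension remove the need to pay for close votes?

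This is a basic question about private query release. View each classifier as a record, and each feature vector $x$ as the counting query $h\mapsto h(x)$. Exponentially many counting queries can be answered if the universe of records is not too large \cite{BLR08,HR10}. For a class of bounded VC dimension the same holds over any universe if all queries are given at once, because they split the universe into polynomially many cells. When queries arrive one at a time, these cells are not known.

We show that the answer depends on whether the queries may depend on earlier answers. Bun, Steinke and Ullman \cite{BSU17} introduced this distinction. They separated offline from online statistical queries, and they separated online from adaptive \emph{search} queries. They left open whether the online and adaptive models differ for statistical queries. Our results show that they differ exponentially. To avoid ambiguity, we call their online model \emph{oblivious}.

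\paragraph{Algorithmic idea:} We keep the set of all small synthetic datasets that agree exactly with the answers given so far. The next answer is drawn by the exponential mechanism, and its score is the quality of the best synthetic dataset that would remain. A fixed query sequence admits few answer sequences, so the whole run has small entropy. This one fact bounds both the accumulated error and the number of rounds that cost any privacy.

\paragraph{Our Techniques:} The lower bound has to hide information from the algorithm. Standard constructions do this with independent keys for different users, and independent keys create large shattered sets. We use a form of secret sharing that does not increase the VC dimension, and we apply it twice. First, we embed a fingerprinting code in a set system of VC dimension at most $2$. This gives a random dataset that ``occupies'' some nodes of a binary tree, such that no private algorithm can list many occupied nodes. Second, we encrypt threshold queries on the leaves of the tree, so that the algorithm cannot tell apart the two ends of an unoccupied node. An accurate algorithm's answers must rise from $0$ to $1$ as the threshold moves across the tree, and they can rise only across occupied nodes. An adaptive analyst finds such a node, splits it, and repeats.

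\subsection{Our Contributions}

\paragraph{Privately answering oblivious queries.} In Section~\ref{sec:obl}, we give an algorithm for every class of counting queries with finite VC dimension $V$. Its sample size also involves the dual VC dimension $V^*<2^{V+1}$.

\begin{infthm}[Corresponding to Theorems~\ref{thm:priv} and~\ref{thm:util}]
There is an $(\eps,\delta)$-differentially private algorithm that answers any fixed sequence of $m$ queries online, to within $\alpha$, using $n=\tilde O\big((VV^*\log m)^{3/2}/(\alpha^4\eps)\big)$ records.
\end{infthm}

The algorithm is private against all analysts. Only its accuracy needs the queries to be oblivious. It gives soft labels for any learner with a VC hypothesis class, with no bound on the number of close votes (Corollary~\ref{cor:soft}).

\paragraph{A polynomial lower bound for adaptive queries.} Our main result, in Section~\ref{sec:lb}, is that no such guarantee is possible under adaptivity.

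\begin{infthm}[Corresponding to Theorem~\ref{thm:lb}]
There is a class of counting queries with $V,V^*\le4$ for which every $(1,1/(40n))$-differentially private algorithm that answers $m$ adaptive queries needs $n=\tilde\Omega(m^{1/9})$ records. This holds even if accuracy is required only on queries whose value is exactly $0$ or exactly $1$.
\end{infthm}

So a private aggregator facing adaptive queries must in general pay polynomially for split votes, as the one in \cite{BTT18} does. This is true even at constant VC dimension, and even if it may answer the split votes arbitrarily.

\paragraph{Privately answering adaptive queries.} In Section~\ref{sec:ada}, we show that finite VC dimension still helps against adaptive queries. For a fixed class, constant accuracy, $\eps=1$ and $\delta=1/(40m)$, the number of records needed is as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & Oblivious & Adaptive\\ \hline
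Every class of finite VC dimension & $O(\log^2m)$ & $\tilde O(m^{1/4})$\\
One class of VC dimension at most $4$ & $O(\log^2m)$ & $\tilde\Omega(m^{1/9})$\\
Every class of infinite VC dimension \cite{DRV10,BUV14} & $\tilde\Theta(\sqrt m)$ & $\tilde\Theta(\sqrt m)$
\end{tabular}
\end{center}

We do not determine the worst-case adaptive exponent, which lies in $[1/9,1/4]$. Our results are information-theoretic. The algorithms are not computationally efficient, and the part of the universe used against datasets of size $n$ has tower-type size.

\subsection{Comparison with Relevant Prior Work}

\paragraph{Online and adaptive queries:} Besides their two separations, Bun, Steinke and Ullman \cite{BSU17} showed that exponentially many adaptive threshold queries can be answered. Our hard queries check that a record is consistent with the past, an idea taken from their prefix queries. Prefix queries have unbounded VC dimension and are hard already in the oblivious model. Bun, Gaboardi and Wagaman \cite{BGW26} separated oblivious from adaptive privacy under continual observation, where it is the data that is chosen adaptively. Nikolov and Tang \cite{NT26} study algorithms for adaptive linear queries. To our knowledge, no exponential separation between oblivious and adaptive statistical queries was known.

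\paragraph{Private prediction:} Private aggregation of ensembles is studied in \cite{PAEGT17,BTT18,DF18}. The work closest to our upper bound is by Yan \cite{Yan26}. He obtains private prediction with $\mathrm{polylog}(m)$ examples for VC classes under oblivious queries, and for halfspaces under adaptive queries. We use his idea of charging costly rounds to the number of label patterns on the unseen query sequence. We combine it with small synthetic datasets \cite{BLR08} and the exponential mechanism \cite{MT07}. In Yan's model a predictor must be accurate on average over a distribution, while we require accuracy on every query. Our lower bound does not apply to the former requirement.

\paragraph{Lower bounds:} Fingerprinting codes were brought to query release by Bun, Ullman and Vadhan \cite{BUV14}. Our counting argument in Section~\ref{sec:select} is that of Boneh and Shaw \cite{BS98}. The construction in Section~\ref{sec:share} adds secret sharing to a gluing pattern modeled on Danzer's power complexes \cite{Dan84}. Stemmer and Tsfadia \cite{ST26} recently showed that private PAC learning at VC dimension two can require a sample superlinear in the Littlestone dimension. Our selection problem exhibits a related kind of hardness. Their result concerns releasing an entire hypothesis, whereas we must attack an algorithm through polynomially many of its answers.

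\section{Background and Preliminaries}\label{sec:prelim}

Let $U$ be a data universe and let $\cQ$ be a class of \emph{counting queries} $q:U\to\{0,1\}$. For a dataset $D=(z_1,\ldots,z_n)$, write $q(D)=\frac1n\sum_iq(z_i)$. Two datasets are \emph{neighbors} if they differ in one entry. The VC dimension $V$ of $\cQ$ is the largest size of a subset of $U$ shattered by $\cQ$. The dual dimension $V^*$ is the largest number of queries on which the elements of $U$ realize all patterns. Each is finite if the other is, and $V^*<2^{V+1}$ \cite{Ass83}. We assume $V,V^*\ge1$, $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$.

A mechanism holds $D$ and interacts with an \emph{analyst} for at most $m$ rounds. In round $t$ it receives $q_t\in\cQ$ and returns $a_t$. An \emph{oblivious} analyst fixes its queries in advance and reveals them one at a time. An \emph{adaptive} analyst may choose $q_t$ after seeing $a_1,\ldots,a_{t-1}$.

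\begin{defn}[Differential privacy \cite{DMNS06,DR14}]
A mechanism is $(\eps,\delta)$-differentially private if, for every adaptive analyst, all neighbors $D,D'$ and every set $E$ of transcripts, $\Pr_D[E]\le e^\eps\Pr_{D'}[E]+\delta$.
\end{defn}

\begin{defn}[Accuracy]
A mechanism is $(\alpha,\beta)$-accurate for $m$ oblivious (respectively, adaptive) queries if, for every dataset $D$ and every such analyst, with probability at least $1-\beta$ we have $|a_t-q_t(D)|\le\alpha$ for all $t$. It is \emph{correct on unanimous queries} if this holds with $\alpha=\beta=1/3$ for those $t$ with $q_t(D)\in\{0,1\}$.
\end{defn}

We use three standard facts, all of them for the upper bounds only.

\begin{lem}[Sauer's lemma \cite{Sau72}]\label{lem:sauer}
For any $q_1,\ldots,q_m\in\cQ$, the vector $(q_1(z),\ldots,q_m(z))$ takes at most $(m+1)^{V^*}$ values as $z$ ranges over $U$.
\end{lem}

\begin{lem}[Small approximations \cite{LLS01}]\label{lem:approx}
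There is an absolute constant $C_0$ such that, with $s=\lceil C_0V/\alpha^2\rceil$, every dataset $D$ has some $S\in U^s$ with $\sup_{q\in\cQ}|q(S)-q(D)|\le\alpha/2$.
\end{lem}

\begin{lem}[Laplace mechanism under composition \cite{DMNS06,DRV10}]\label{lem:lap}
Releasing $m$ adaptively chosen averages of $[0,1]$-valued functions of $k$ records, each with independent ${\sf Lap}(b)$ noise, is $(1,\delta)$-differentially private if $kb\ge\sqrt{8m\ln(1/\delta)}$.
\end{lem}

\section{Privately Answering Oblivious Online Queries}\label{sec:obl}

In this section, we give the algorithm for oblivious queries and apply it to soft-label classification.

\subsection{Testing Stability with Two Draws}

To test whether a randomized answer is stable, we draw it twice. The next lemma shows that only disagreements need to be counted. It plays the role that the sparse vector technique plays in \cite{BTT18}, and is similar in spirit to target charging \cite{CL23}.

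\begin{lem}\label{lem:two}
Let $T\ge5\ln(1/\delta)$ and $\theta\le\eps/(9\sqrt{T\ln(1/\delta)})$. Suppose that in each of finitely many rounds a mechanism reveals two independent draws from a finitely supported distribution $p_D$, which may depend on the history. Suppose that $p_D\le e^\theta p_{D'}$ for all histories and all neighbors $D,D'$, and that in every run the two draws differ in at most $T$ rounds. Then the mechanism is $(\eps,\delta)$-differentially private.
\end{lem}

\begin{proof}
Fix neighbors $D,D'$ and, without loss of generality, a deterministic analyst. Let $\gamma=2\ln(1/\delta)/\eps\ge1$ and $\kappa=\gamma^2\theta^2$. The assumptions give $\gamma\theta\le1/10$ and $20\kappa T\le\ln(1/\delta)$.

Fix a history. Let $a,a'\sim p_D$ be the draws, let $u=\Pr[a\ne a']$, and let $\ell=\ln(p_D/p_{D'})$, so that $|\ell|\le\theta\le 1/10$. Since $\E e^{-\ell(a)}=1$,
\[
0.9\,\E\,\ell(a)^2\le\E\big(e^{-\ell(a)}-1\big)^2=\tfrac12\E\big(e^{-\ell(a)}-e^{-\ell(a')}\big)^2\le2u\sinh^2\theta .
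\]
Hence $\E\,\ell(a)^2\le3\theta^2u$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives first $\E\,\ell(a)\le\E\,\ell(a)^2$, and then $\E e^{\gamma\ell(a)}\le1+6\kappa u$. The privacy loss of the round is $X=\ell(a)+\ell(a')$. It satisfies $\E e^{\gamma X}\le(1+6\kappa u)^2\le1+13\kappa u$ and $e^{\gamma X}\ge0.8$. As $1-e^{-20\kappa}\ge18\kappa$, we get
\[
\E\exp\big(\gamma X-20\kappa\,\ind[a\ne a']\big)\le1+13\kappa u-18\kappa\cdot0.8\,u\le1 .
\]
Multiplying over the rounds, the total privacy loss $X_{\rm tot}$ satisfies $\E e^{\gamma X_{\rm tot}}\le e^{20\kappa T}\le1/\delta$. By Markov's inequality, $\Pr[X_{\rm tot}>\eps]\le e^{-\gamma\eps}/\delta=\delta$, which implies the claim.
\end{proof}

\subsection{Online Query Release via Synthetic Datasets}

Let $s$ be as in Lemma~\ref{lem:approx}. For $S\in U^s$, define $\Delta_D(S)=\sup_{q\in\cQ}|q(S)-q(D)|$. The supremum runs over the whole class, including queries that have not been asked. Set
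\[
\Gamma=(m+1)^{sV^*},\qquad J=\ln(2\Gamma/\beta),\qquad\lambda=2J/\alpha,\qquad T=\lceil3J+5\ln(1/\delta)\rceil .
\]

\begin{algorithm}[h]
\caption{$\Aobl$: Online query release via synthetic datasets}\label{alg:obl}
\begin{algorithmic}[1]
\REQUIRE dataset $D\in U^n$, queries $q_1,\ldots,q_m\in\cQ$ arriving online, parameters $s,\lambda,T$
\STATE $\cS\leftarrow U^s$, $c\leftarrow0$
\FOR{$t=1,\ldots,m$}
\STATE \textbf{If} $c=T$, \textbf{then} output $\bot$ and go to the next round
\STATE For each $a\in\{q_t(S):S\in\cS\}$, let $\tau_t(a)\leftarrow\inf\{\Delta_D(S):S\in\cS,\ q_t(S)=a\}$
\STATE Draw $a_t,a_t'$ independently from the distribution $p_t(a)\propto e^{-\lambda\tau_t(a)}$
\STATE \textbf{If} $a_t\ne a'_t$, \textbf{then} $c\leftarrow c+1$
\STATE Output $a_t$, and set $\cS\leftarrow\{S\in\cS:q_t(S)=a_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy guarantee for $\Aobl$]\label{thm:priv}
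If $n\ge n_0:=36J\sqrt{T\ln(1/\delta)}/(\alpha\eps)$, then Algorithm~\ref{alg:obl} is $(\eps,\delta)$-differentially private.
\end{thm}

\begin{proof}
Reveal $a_t'$ as well as $a_t$. Then $\cS$ and $c$ are determined by the history. Each $\tau_t(a)$ changes by at most $1/n$ between neighbors, so $p_t$ changes by a factor of at most $e^\theta$, where $\theta=2\lambda/n$. An output of $\bot$ counts as two draws from a point mass. Lemma~\ref{lem:two} applies.
\end{proof}

\begin{thm}[Utility guarantee for $\Aobl$]\label{thm:util}
Algorithm~\ref{alg:obl} is $(\alpha,\beta)$-accurate for $m$ oblivious queries.
\end{thm}

\begin{proof}
Fix $D$ and the queries, and consider the run with the cutoff removed. The answers $(a_1,\ldots,a_m)$ are the values of the queries on some $S\in U^s$. By Lemma~\ref{lem:sauer} there are at most $\Gamma$ such sequences. The probability of the realized sequence is $\pi=\prod_tp_t(a_t)$. So $\pi\ge\beta/(2\Gamma)=e^{-J}$, except with probability $\beta/2$.

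Given the past and $a_t$, the expectation of $2^{\ind[a_t\ne a'_t]}p_t(a_t)$ is $(2-p_t(a_t))p_t(a_t)\le1$. Hence the final count $c$ satisfies $\E[2^c\pi]\le1$, and $2^c\pi\le2/\beta$ except with probability $\beta/2$. Assume both events. Then $2^c\le e^{2J}$, so $c<T$ and the cutoff is never reached.

Let $\rho_t$ be the infimum of $\Delta_D$ over $\cS$ after round $t$. Then $\rho_0\le\alpha/2$ by Lemma~\ref{lem:approx}. Also $\rho_t=\tau_t(a_t)$ and $\rho_{t-1}=\min_a\tau_t(a)$, so $p_t(a_t)\le e^{-\lambda(\rho_t-\rho_{t-1})}$. Multiplying gives $e^{-J}\le\pi\le e^{-\lambda(\rho_m-\rho_0)}$, and so $\rho_m\le\alpha$. Every surviving $S$ has $q_t(S)=a_t$ for all $t$. Therefore $|a_t-q_t(D)|\le\rho_m\le\alpha$.
\end{proof}

\subsection{Instantiation: Soft-label Classification}

Let $\Theta$ be a learner whose outputs lie in a class $\cH$ of binary classifiers with finite VC dimension. Take $U=\cH$, and let $\cQ$ consist of the queries $h\mapsto h(x)$. Then $V^*$ is the VC dimension of $\cH$ and $V$ is its dual dimension.

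\begin{cor}\label{cor:soft}
Split an i.i.d.\ training set into $n\ge\max\{n_0,\ln(2m/\beta)/\alpha^2\}$ equal parts $D_1,\ldots,D_n$, and run $\Aobl$ on $(\Theta(D_1),\ldots,\Theta(D_n))$. This is $(\eps,\delta)$-differentially private for the training set. For any fixed sequence $x_1,\ldots,x_m$, with probability at least $1-2\beta$ every answer satisfies $\big|a_t-\Pr[\Theta(D_1)(x_t)=1]\big|\le2\alpha$.
\end{cor}

\begin{proof}
One training example affects one classifier, so privacy follows from Theorem~\ref{thm:priv}. Accuracy follows from Theorem~\ref{thm:util}, Hoeffding's inequality, and a union bound over $t$.
\end{proof}

\section{A Lower Bound for Adaptive Queries}\label{sec:lb}

In this section, we prove our main theorem.

\begin{thm}[Lower bound for adaptive queries]\label{thm:lb}
There are a constant $C$ and a class $\cQ^\star$ of counting queries over a countable universe, with $V,V^*\le4$, such that the following holds for all $n\ge1$ and $m\ge Cn^9\ln^4(2n)$. No $(1,\frac1{40n})$-differentially private mechanism for datasets of size $n$ is correct on unanimous queries against $m$ adaptive queries from $\cQ^\star$.
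\end{thm}

Section~\ref{sec:share} introduces the secret sharing scheme. Section~\ref{sec:select} uses it to build a selection problem that no private algorithm can solve. Section~\ref{sec:class} defines the queries, and Section~\ref{sec:analyst} shows that adaptive answers to them would solve the selection problem.

\subsection{Secret Sharing on Thin Set Systems}\label{sec:share}

\begin{defn}[Crowns and thin systems]
An \emph{$r$-crown} in a set system consists of points $x_1,\ldots,x_r$ and sets $f_1,\ldots,f_r$ such that $x_i\in f_k$ if and only if $i\ne k$. A finite set system $(K,\cF)$ is \emph{thin} if it has no $3$-crown and every point of $K$ lies outside some set of $\cF$.
\end{defn}

A system with no $r$-crown has VC dimension and dual VC dimension less than $r$. Call a set \emph{closed} if it is an intersection of members of $\cF$. This includes the empty intersection $K$.

\begin{lem}\label{lem:closed}
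The closed sets of a thin system contain no $3$-crown.
\end{lem}

\begin{proof}
If a closed set $E_k$ misses $x_k$, then some $f_k\in\cF$ containing $E_k$ misses $x_k$. So a crown of closed sets would give a crown in $\cF$.
\end{proof}

Let $(K,\cF)$ be thin and let $A$ be a nontrivial finite abelian group. A \emph{table} is a map $g:\cF\times K\to A$, with one row for each set and one column for each point. The \emph{share} of $x\in K$, and the value that it decodes to, are
\[
e_g(x)=\Big(x,\ \big(g(f,\cdot)\big)_{f\in\cF:\ x\notin f}\Big),\qquad\qquad\dec\big(e_g(x)\big)=\sum_{f\in\cF:\ x\notin f}g(f,x).
\]
That is, a point receives the \emph{entire} row of every set that misses it. For a labeling $\varphi:K\to A$, let $\Share(\varphi)$ be the uniform distribution on tables with $\dec(e_g(x))=\varphi(x)$ for all $x$. Such tables exist because each sum is nonempty. The \emph{lift} of $(K,\cF)$ is the set system whose points are all the shares $e_g(x)$, and whose sets are the images $e_g(K)$ of all tables $g$.

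\begin{lem}[Sharing lemma]\label{lem:share}
Let $(K,\cF)$ be thin.
\begin{enumerate}
\item For any tables $g,g'$, the set $\{x:e_g(x)=e_{g'}(x)\}$ is closed.
\item Let $f\in\cF$, and let $g^{-f}$ be $g$ with row $f$ deleted. Then $g^{-f}$ determines $e_g(x)$ for all $x\in f$. If $g\sim\Share(\varphi)$, the distribution of $g^{-f}$ depends only on the restriction of $\varphi$ to $f$.
\item The lift of $(K,\cF)$ is thin.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The two shares of $x$ are equal exactly when $x$ belongs to every $f$ whose rows in $g$ and $g'$ differ.

(2) The share of a point of $f$ does not include row $f$. Under $\Share(\varphi)$ the columns are independent, and column $x$ is uniform subject to one linear constraint with right-hand side $\varphi(x)$. If $x\notin f$, this constraint involves the deleted entry $g(f,x)$, so the remaining entries of the column are uniform.

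(3) Given a share $e_g(x)$, change a row $f$ with $x\notin f$. The image of the new table misses this share. Now suppose that shares $y_1,y_2,y_3$ and tables $g_1,g_2,g_3$ form a crown, and let $x_i$ be the first component of $y_i$. Any two of the shares come from a common table, so they agree on the rows that both contain. Hence there is a single table $g$ with $y_i=e_g(x_i)$ for all three $i$. The set $\{x:e_g(x)=e_{g_k}(x)\}$ is closed, and it contains $x_i$ if and only if $i\ne k$. This contradicts Lemma~\ref{lem:closed}.
\end{proof}

Lifting repeatedly, we can encode an increasing chain of bit vectors by points of a thin system, so that each vector is hidden from the other points. Below, $\le$ and $\wedge$ act coordinatewise on $\{0,1\}^I$, and addition is modulo $2$.

\begin{lem}[Encoding a chain]\label{lem:chain}
For every $n\ge1$ and every nonempty finite set $I$, there are a thin system $(K,\cF)$ and a map $\ell:K\to\{0,1\}^I$ with the following property. To each chain $\mu_1\le\cdots\le\mu_n$ in $\{0,1\}^I$ one can assign a distribution over $(f,v_1,\ldots,v_n)\in\cF\times K^n$ such that:
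\begin{enumerate}
\item always, $v_i\in f$ and $\ell(v_i)=\mu_i$ for all $i$, and $\ell(x)\le\mu_n$ for all $x\in f$;
\item two chains that differ only in their $j$-th member give the same distribution of $(v_i)_{i\ne j}$.
\end{enumerate}
\end{lem}

\begin{proof}
Start with $K_0=\emptyset$ and $\cF_0=\{\emptyset\}$. For $j=1,\ldots,n$, add to $K_{j-1}$ a new point $*_j$ that lies in no set, and call the result $K^+_{j-1}$. This preserves thinness. Let $(K_j,\cF_j)$ be the lift of $(K^+_{j-1},\cF_{j-1})$ over $A=\{0,1\}^I$, and let $\ell_j:K_j\to A$ be its decoding map. Take $(K,\cF,\ell)=(K_n,\cF_n,\ell_n)$. This system is thin by Lemma~\ref{lem:share}(3).

Given a chain, define labelings $\psi_j$ of $K^+_{j-1}$ by
\[
\psi_j(*_j)=\mu_j,\qquad\psi_j(x)=\ell_{j-1}(x)\wedge\mu_j\quad\text{for }x\in K_{j-1}.
\]
Draw $g_j\sim\Share(\psi_j)$ independently for $j=1,\ldots,n$. Put
\[
f_j=e_{g_j}(K^+_{j-1})\in\cF_j,\qquad f=f_n,\qquad v_i=e_{g_n}\circ\cdots\circ e_{g_i}(*_i).
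\]
Since $\ell_j\circ e_{g_j}=\psi_j$, we have $\ell_j\le\mu_j$ on $f_j$, and $\ell(v_i)=\mu_i\wedge\cdots\wedge\mu_n=\mu_i$. This proves (1).

For (2), condition on the tables $g_i$ with $i\ne j$. Their distribution does not involve $\mu_j$, and they determine $v_i$ for all $i>j$. This settles the case $j=1$. For $i<j$, the point $v_i$ depends on $g_j$ only through the share of a fixed point of $f_{j-1}$. On $f_{j-1}$ we have $\ell_{j-1}\le\mu_{j-1}\le\mu_j$, so $\psi_j=\ell_{j-1}$ there, whatever $\mu_j$ is. By Lemma~\ref{lem:share}(2), the joint distribution of these shares does not depend on $\mu_j$.
\end{proof}

\subsection{A Hard Selection Problem}\label{sec:select}

Fix $n$, and let
\[
L=\ln(40en),\qquad H=\lceil32Ln^3\rceil+2 .
\]
Consider the complete binary tree of depth $H$, whose nodes are the binary strings of length at most $H$. Number its leaves $0,\ldots,2^H-1$ from left to right. Apply Lemma~\ref{lem:chain} with $I$ the set of non-root nodes, obtaining $(K,\cF)$ and $\ell$.

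The \emph{position} $\pos(x)$ of $x\in K$ is the smallest leaf all of whose nonempty prefixes $u$ have $\ell(x)(u)=1$. If there is no such leaf, then $\pos(x)=\infty$. A set $f\in\cF$ \emph{occupies} a node $u$ if $\pos(x)$ is a leaf in the subtree of $u$ for some $x\in f$.

\begin{lem}[Occupied nodes are hard to list]\label{lem:select}
There is a distribution over $(f,v_1,\ldots,v_n)$, with $v_i\in f$ and $\pos(v_i)<\infty$ for all $i$, such that every $(1,\frac1{40n})$-differentially private algorithm on $K^n$, given $(v_1,\ldots,v_n)$, outputs a set of $H$ nodes all occupied by $f$ with probability at most $1/5$.
\end{lem}

\begin{proof}
For each internal node $\sigma$, independently draw $r(\sigma1)$ uniformly from $\{-n,\ldots,n\}$, and let $r(\sigma0)=-r(\sigma1)$. Define a chain by
\[
\mu_j(u)=\ind[\,r(u)>-j\,],\qquad j=1,\ldots,n,
\]
and draw $(f,v_1,\ldots,v_n)$ as in Lemma~\ref{lem:chain}. Every internal node has a child $u$ with $r(u)\ge0$, so each $v_i$ has finite position. If $f$ occupies a non-root node $u$, then $\mu_n(u)=1$, that is, $r(u)\ne-n$.

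For $c\in\{0,1\}$ and $-n\le k\le n$, let $N_c(k)$ be the number of output nodes $u$ that end in the bit $c$ and have $r(u)=k$. For $-n\le k<n$, let $B_{c,k}$ be the event
\[
N_c(k+1)-N_c(k)>\sqrt{2L\,\big(N_c(k+1)+N_c(k)\big)} .
\]
We claim that $\Pr[B_{c,k}]\le1/(20n)$.

Changing $r(\sigma c)$ between $k$ and $k+1$, with the matching change at its sibling, affects only one member of the chain, namely $\mu_j$ with $j=\max\{-k,k+1\}$. Condition on the set $P$ of all $\sigma$ with $r(\sigma c)\in\{k,k+1\}$, and on the values $r(\sigma c)$ for $\sigma\notin P$. The values for $\sigma\in P$ are then independent and uniform on $\{k,k+1\}$. By Lemma~\ref{lem:chain}(2), they are independent of $(v_i)_{i\ne j}$.

Run the algorithm with $v_j$ replaced by a fixed point of $K$, and condition also on its output. Now $N_c(k+1)+N_c(k)$ is determined, and $N_c(k+1)-N_c(k)$ is a sum of that many independent uniform signs. By Hoeffding's inequality, $B_{c,k}$ has probability at most $e^{-L}$ in this experiment. Applying differential privacy for each value of $r$ and $(v_i)$, and averaging, shows that it has probability at most $e^{1-L}+\frac1{40n}=\frac1{20n}$ in the real experiment. This proves the claim.

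There are $4n$ such events, so with probability at least $4/5$ none occurs. In that case $\sqrt{N_c(k+1)}\le\sqrt{N_c(k)}+\sqrt{2L}$ for all $c$ and $k$. If all output nodes are occupied, then $N_c(-n)=0$, and so $N_c(k)\le8Ln^2$ for all $k$. Counting the root, the output then has at most $1+4n\cdot8Ln^2<H$ nodes.
\end{proof}

\subsection{The Query Class}\label{sec:class}

Keep $(K,\cF)$ and $\pos$ from above, and set
\[
R=\lceil2400H^2\ln(40H)\rceil,\qquad N=(2^H+1)R .
\]
For $b\in\{0,\ldots,2^H\}$, let $\varphi_b(x)=\ind[\pos(x)<b]$. From now on, tables are tables for $(K,\cF)$ over $A=\{0,1\}$. A table is \emph{legal} if it lies in the support of $\Share(\varphi_b)$ for some $b$.

The universe $U_n$ consists of all tuples $z=(x,y_1,\ldots,y_N)$, where $x\in K$ and each $y_t$ is the share of $x$ under some table. For each $t\in[N]$ and all legal tables $g_1,\ldots,g_{t-1}$, the class $\cQ_n$ contains the query of \emph{index} $t$ defined by
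\[
q_{g_1,\ldots,g_{t-1}}(z)=1\quad\Longleftrightarrow\quad y_s=e_{g_s}(x)\text{ for all }s<t,\ \text{ and }\ \dec(y_t)=1 .
\]
So a query checks the first $t-1$ shares of a record and reads off the next one. Its description does not include a $t$-th table.

\begin{lem}\label{lem:vc}
The class $\cQ_n$, viewed as a family of subsets of $U_n$, has no $5$-crown.
\end{lem}

\begin{proof}
Suppose that $q_k(z_i)=1$ if and only if $i\ne k$, for $i,k\in[5]$. Let $x_i$ be the first component of $z_i$, and let $t_k$ be the index of $q_k$. Renumber so that $t_5$ is largest, and let $g^*_1,\ldots,g^*_{t_5-1}$ be the tables of $q_5$. For $i\le4$, the $s$-th share of $z_i$ is $e_{g^*_s}(x_i)$ for all $s<t_5$, and its $t_5$-th share decodes to $1$.

Fix $k\le4$. By Lemma~\ref{lem:share}(1), there is a closed set $E_k$ such that, for $i\le 4$, the record $z_i$ passes the checks of $q_k$ if and only if $x_i\in E_k$. In particular $x_i\in E_k$ for $i\in[4]\setminus\{k\}$.

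Suppose that also $x_k\in E_k$. Then the $t_k$-th share of $z_k$ decodes to $0$, so $t_k<t_5$. The $t_k$-th shares of the other three records decode to $1$. Since $g^*_{t_k}$ is legal, $\pos(x_k)$ is strictly larger than the other three positions. This can happen for at most one $k$. Three of the indices $k\le4$ therefore have $x_k\notin E_k$, and they give a $3$-crown of closed sets. This contradicts Lemma~\ref{lem:closed}.
\end{proof}

Let $\cQ^\star=\bigcup_n\cQ_n$, over the disjoint union of the universes $U_n$, where queries in $\cQ_n$ vanish outside $U_n$. Any two sets of a $5$-crown share a point, so a $5$-crown would lie within a single $(U_n,\cQ_n)$. Hence $\cQ^\star$ has no $5$-crown, and $V,V^*\le4$.

\subsection{The Adaptive Analyst}\label{sec:analyst}

Let $m_0=2RH$ and $\Lambda=\sqrt{6R\ln(40H)}$. Let $\cM$ be a mechanism for $\cQ_n$. We may assume that its answers lie in $[0,1]$, by clipping numbers and reading any other answer as $0$. The leaves below a node form an integer interval $[b,b')$, and we call $b$ and $b'$ the left and right \emph{endpoints} of the node.

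Algorithm~\ref{alg:sel} prepares an exponentially long list of random encrypted thresholds. Its only adaptive choice is which of them to skip.

\begin{algorithm}[h]
\caption{$\Asel$: Listing occupied nodes with adaptive queries}\label{alg:sel}
\begin{algorithmic}[1]
\REQUIRE points $v_1,\ldots,v_n\in K$, mechanism $\cM$
\STATE For each $t\in[N]$ independently, draw $b_t$ uniformly from $\{0,\ldots,2^H\}$ and $g_t\sim\Share(\varphi_{b_t})$
\STATE Start $\cM$ on the dataset $D$ with records $z_i=(v_i,e_{g_1}(v_i),\ldots,e_{g_N}(v_i))$
\STATE $O\leftarrow\emptyset$. Make the root \emph{active}, with score $0$
\FOR{$t=1,\ldots,N$, while $|O|<H$ and fewer than $m_0$ queries have been asked}
\IF{$b_t$ is an endpoint of an active node}
\STATE Ask $\cM$ the query $q_{g_1,\ldots,g_{t-1}}$, and let $a_t$ be its answer
\STATE Add $a_t$ to the score of the active node with right endpoint $b_t$, if there is one
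\STATE Subtract $a_t$ from the score of the active node with left endpoint $b_t$, if there is one
\STATE \textbf{If} an active node has score at least $\Lambda$, \textbf{then} add it to $O$, deactivate it, and make its two children active with score $0$
\ENDIF
\ENDFOR
\STATE Output $O$
\end{algorithmic}
\end{algorithm}

The intervals of the active nodes always partition the leaves. At most one score increases in a step, so at most one node joins $O$ in that step. The $k$-th node to join $O$ has depth at most $k-1<H$, so it has children. At most $2H-1$ nodes take part in the scoring, and they have at most $H+1$ endpoints in total.

\begin{lem}[Privacy guarantee for $\Asel$]\label{lem:selpriv}
If $\cM$ is $(\e\null,\delta)$-differentially private with $\eps=1$, then so is $\Asel$.
\end{lem}

\begin{proof}
The pairs $(b_t,g_t)$ do not depend on the input. Once they are fixed, $z_i$ is a function of $v_i$ alone, and the remaining steps describe an adaptive analyst who sees only the answers of $\cM$.
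\end{proof}

\begin{lem}[Utility guarantee for $\Asel$]\label{lem:selutil}
Suppose that $\cM$ is correct on unanimous queries against $m_0$ adaptive queries. Let $f\in\cF$, and let $v_1,\ldots,v_n\in f$ have finite positions. Then, with probability greater than $1/2$, the output $O$ consists of $H$ nodes occupied by $f$.
\end{lem}

\begin{proof}
Let $G$ be the event that each $b\in\{0,\ldots,2^H\}$ occurs between $0.9R$ and $1.1R$ times among $b_1,\ldots,b_N$. By a Chernoff bound, $G$ fails with probability at most $2(2^H+1)e^{-R/300}\le1/20$. On $G$, each score is updated at most $3R$ times. Also, at most $1.1R(H+1)<m_0$ queries are asked, so the limit on queries has no effect.

\emph{Only occupied nodes are output.} Let $\cG_t$ be the $\sigma$-field generated by the coins of $\cM$, all the partial tables $g_1^{-f},\ldots,g_N^{-f}$, and the pairs $(b_s,g_s)$ with $s\le t$. By Lemma~\ref{lem:share}(2), the dataset $D$ is $\cG_0$-measurable. The query for step $t$ involves only $g_1,\ldots,g_{t-1}$. Hence the answer that $\cM$ would give at step $t$, if asked, is $\cG_{t-1}$-measurable. Denote it by $a_t$ whether or not the query is asked.

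Consider a node with endpoints $b<b'$ that is active at step $t$ and is not occupied by $f$. Then $\varphi_b$ and $\varphi_{b'}$ agree on $f$. By Lemma~\ref{lem:share}(2), $g_t^{-f}$ has the same distribution given $b_t=b$ as given $b_t=b'$. Everything else in $\cG_{t-1}$ is independent of $(b_t,g_t)$. Therefore
\[
\Pr[b_t=b\mid\cG_{t-1}]=\Pr[b_t=b'\mid\cG_{t-1}] .
\]
So, given that the score of this node is updated at step $t$, it changes by $+a_t$ or $-a_t$ with equal probability.

Let $Y_t$ be its score and $W_t$ its number of updates after step $t$, and let $\eta=\Lambda/(3R)$. Since $\cosh(\eta a_t)\le e^{\eta^2/2}$, the process $\exp(\eta Y_t-\eta^2W_t/2)$ is a nonnegative supermartingale, equal to $1$ when the node is activated. By the maximal inequality, the probability that $Y_t\ge\Lambda$ and $W_t\le3R$ for some $t$ is at most $e^{-\Lambda^2/(6R)}=1/(40H)$. Apply this to the $k$-th activated node, conditionally on the history at its activation, for each $k<2H$. The probability that $G$ holds and $O$ contains an unoccupied node is then at most $1/20$.

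\emph{Enough nodes are output.} Every record of $D$ passes the checks of every query asked, so the query at step $t$ has value $\frac1n\sum_i\varphi_{b_t}(v_i)$. This is $0$ if $b_t=0$, and it is $1$ if $b_t=2^H$. With probability at least $2/3$, all such queries are answered to within $1/3$. Suppose that this happens, that $G$ holds, and that $|O|<H$ at the end. Then all $N$ steps are executed.

Add up the scores of all nodes that were ever active, where a deactivated node keeps its last score. A step with $0<b_t<2^H$ leaves this sum unchanged. The values $0$ and $2^H$ are always endpoints of active nodes. So the final sum is
\[
\sum_{t:\,b_t=2^H}a_t-\sum_{t:\,b_t=0}a_t\ \ge\ \tfrac23\cdot0.9R-\tfrac13\cdot1.1R\ =\ \tfrac7{30}R .
\]
No score exceeds $\Lambda+1\le2\Lambda$, so the sum is also at most $4H\Lambda=\sqrt{96H^2R\ln(40H)}\le R/5$. This is a contradiction.

The total failure probability is at most $\frac1{20}+\frac1{20}+\frac13<\frac12$.
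\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We have $H=O(n^3\ln(2n))$, so $m_0=O(H^3\ln H)\le Cn^9\ln^4(2n)$ for an absolute constant $C$. Suppose that $\cM$ is a mechanism for $\cQ^\star$ of the kind that the theorem rules out. Restrict it to records in $U_n$ and queries in $\cQ_n$. By Lemma~\ref{lem:selpriv}, $\Asel$ is $(1,\frac1{40n})$-differentially private. By Lemma~\ref{lem:selutil}, it lists $H$ occupied nodes with probability greater than $1/2$ under the distribution of Lemma~\ref{lem:select}. This contradicts that lemma.
\end{proof}

\begin{cor}[Exponential separation]\label{cor:sep}
Let $\alpha=\beta=1/3$, $\eps=1$ and $\delta=1/(40m)$. Privately answering $m$ counting queries from $\cQ^\star$ takes $O(\log^2m)$ records if the queries are oblivious, and $\Omega\big(m^{1/9}/\log^{4/9}m\big)$ records if they are adaptive.
\end{cor}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:priv} and~\ref{thm:util}, where now $s=O(1)$ and $J,T=O(\log m)$. For the lower bound we may assume $n\le m$. Then $\delta\le1/(40n)$, and Theorem~\ref{thm:lb} gives $m<Cn^9\ln^4(2m)$.
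\end{proof}

\section{Privately Answering Adaptive Queries}\label{sec:ada}

A class of infinite VC dimension has infinite dual dimension, so it contains a copy of the $m$ one-way marginals for every $m$. At the parameters of Corollary~\ref{cor:sep}, it therefore needs $\tilde\Omega(\sqrt m)$ records even if all queries are known in advance \cite{BUV14}. We now show that every other class needs polynomially fewer, even for adaptive queries. The proof applies to $\Aobl$ the technique of Hassidim et al.\ \cite{HKMMS20}, which uses differential privacy to protect the coins of several copies of an algorithm.

\begin{thm}[Upper bound for adaptive queries]\label{thm:ada}
There is an $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-accurate for $m$ adaptive queries from $\cQ$ with
\[
n=\frac{m^{1/4}\,(VV^*)^{3/2}}{\alpha^{9/2}\,\eps}\cdot\mathrm{polylog}\Big(\frac m{\alpha\beta\delta}\Big).
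\]
\end{thm}

\begin{proof}
Let $\beta'=\alpha\beta/24$, $b=\alpha/(3\ln(2m/\beta))$ and $k=\lceil\sqrt{8m\ln(1/\beta')}/b\rceil$. Run $k$ independent copies of $\Aobl$ on $D$ with accuracy parameters $(\alpha/3,\beta')$, and let $T$ and $n_0$ be the corresponding values. Give each query to all copies. Return the average of their answers, counting $\bot$ as $0$, plus ${\sf Lap}(b)$ noise.

Together the copies have at most $kT$ disagreements. By Lemma~\ref{lem:two}, as in Theorem~\ref{thm:priv}, the mechanism is $(\eps,\delta)$-differentially private once $n\ge\sqrt k\,n_0$. This is the stated bound.

For accuracy, fix $D$ and the analyst, and let $\omega_i$ be the coins of copy $i$. The answers of copy $i$ are functions of $\omega_i$ and the queries. By Lemma~\ref{lem:lap}, the realized query sequence is $(1,\beta')$-differentially private as a function of $(\omega_1,\ldots,\omega_k)$.

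Say that $\omega_i$ \emph{fails} on a query sequence if it produces $\bot$ or an error greater than $\alpha/3$ on that sequence. If the sequence is generated with $\omega_i$ replaced by fresh coins, then it is independent of $\omega_i$, and $\omega_i$ fails on it with probability at most $\beta'$ by Theorem~\ref{thm:util}. So $\omega_i$ fails on the realized sequence with probability at most $e\beta'+\beta'\le4\beta'$. By Markov's inequality, at most an $\alpha/3$ fraction of the copies fail, except with probability $\beta/2$. All noise terms have magnitude at most $\alpha/3$, except with probability $\beta/2$. When both events hold, every answer has error at most $\alpha$.
\end{proof}

\end{document}
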